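\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hedged Requests in Large FIFO Systems:\\ A Three-Halves Law for Large Replication Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hedged request is replicated to a second server only if it is still outstanding after a fixed offset $\Delta$. The policy is cheap while queues are short. Once they are long, every request is replicated, and it has been unclear which loads the policy can sustain. We answer this question for large offsets, in a system of $K$ FIFO servers with Poisson arrivals, uniformly random dispatching, and purging. The service times $(x,y)$ of a task and its replica are positive and exchangeable, with unit mean and a finite fourth moment. Their distribution and correlation are otherwise arbitrary.

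Letting first $K$ and then $\Delta$ grow, we prove that the stability threshold is $1-(\gamma+o(1))\Delta^{-3/2}$, where $\gamma=\kappa\,(2\E[xy]-\E[x^2])\sqrt{\E[x^2]/2}$ and $\kappa>0$ is a universal constant. Two moments thus decide whether a large offset shrinks or enlarges the stability region, unless $\gamma=0$. If $\gamma>0$ and the utilization is $1-\eps$, then the best offset above a fixed constant is asymptotically $(\gamma/\eps)^{2/3}$, and the response time is asymptotically uniform between zero and this offset. Without replication it is of order $1/\eps$. No independence amongst the queues is assumed.
\end{abstract}

\section{Introduction}
Online services often protect themselves against slow servers by \emph{hedging}. A request is sent to one server and, if no answer has come back after a time $\Delta$, a replica is sent to another. Studies at Google and Bing report large reductions of the latency tail for a few percent of additional load~\cite{Dean13,Jalaparti13}. Poloczek and Ciucu~\cite{PC16} call $\Delta$ the \emph{replication offset}. They quantify its effect on resource usage and response times in a two-server model in which the offset runs from the start of service and the replica does not queue.

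A client, however, starts its timer when it sends the request, and its replica has to queue like any other task. This creates a feedback loop: long queues trigger replicas, and replicas lengthen the queues. Similar loops are behind serious outages~\cite{Bronson21}, and hedging can be harmful at high load~\cite{Primorac21}. When all waiting times exceed $\Delta$, every task is replicated, whatever the value of $\Delta$. Stability is decided in exactly this regime. One might therefore expect a hedged system to sustain no more load than one which replicates at once, and the latter can lose a substantial part of its capacity~\cite{Anton19}.

We show that this expectation is false under FIFO scheduling with purging. Consider $K$ servers, Poisson arrivals, and random dispatching. Let the service times $(x,y)$ of the two copies be positive and exchangeable, with $\E[x]=1$ and $\E[x^4]<\infty$. Let $\rho_K(\Delta)$ be the supremum of the stable arrival rates per server. Our main result (Theorem~\ref{tm:cap}) is that
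\begin{equation*}
\lim_{\Delta\to\infty}\limsup_{K\to\infty}\Big|\Delta^{3/2}\big(1-\rho_K(\Delta)\big)-\gamma\Big|=0~,\qquad
\gamma=\kappa\,\big(2\E[xy]-\E[x^2]\big)\sqrt{\E[x^2]/2}~,
\end{equation*}
where $\kappa$ is determined by a differential equation without parameters. The cost of hedging thus vanishes as the offset grows. For $\gamma>0$ it does so only polynomially, even if the service times are bounded.

We also determine the steady-state response time near the threshold (Theorem~\ref{tm:delay}). As an application, let $\gamma>0$ and let the utilization $1-\eps$ tend to one, after $K\to\infty$. Hedging then reduces the response time quantiles from order $\eps^{-1}$ to order $\eps^{-2/3}$, and we find the optimal constant amongst all offsets above a fixed level (Theorem~\ref{tm:opt}).

The main obstacle is that the workloads are not adapted to the arrival process. The time at which a server clears its present queue depends on tasks which have not yet arrived, since these may get ahead of replicas which have not yet been sent. We deal with this by comparing the system, over long blocks of time, with equilibria of a single queue. The comparison concerns the actual steady state of the finite system, so it also accounts for rare episodes of global congestion.

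Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:insights} explains the origin of the constant and of the exponent. Section~\ref{sec:theory} contains the main results and their proofs, Section~\ref{sec:app} two applications, and Section~\ref{sec:con} our conclusions.

\section{Replication Model and Related Work}\label{sec:model}
There are $K\ge2$ identical servers, each with a FIFO queue. Tasks arrive as a Poisson process of rate $\rho K$, and each picks an ordered pair of distinct servers uniformly at random. The original joins the first server on arrival. If the task is not complete $\Delta>0$ time units later, a replica joins the second. The task completes when one of its two \emph{copies} finishes. The other is then purged at no cost, whether it is waiting or in service.

The pairs of service times are i.i.d.\ across tasks and independent of the arrivals and the chosen servers. Throughout, a generic pair $(x,y)$ is positive and exchangeable, with $\E[x]=1$ and $\E[x^4]<\infty$. Thus $\rho$ is the utilization without replication. We write
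\begin{equation*}
\eps:=1-\rho~,\qquad m:=\E[x^2]~,\qquad w:=2\E[xy]-m~,
\end{equation*}
and allow $\eps$ to be negative.

\subsection{Dynamics and Monotonicity}
It is convenient to let every replica join its queue, and leave at once if its task is already complete. A copy $c$ has a size $x_c$, a partner $c^*$, and a \emph{stamp} $t_c$, which is the time at which it joins. Let $C_c$ be the time at which $c$ would finish if it were not purged, and let $D_i(t)$ be the time at which server $i$ is ready for copies stamped after $t$. If server $i$ is available from time $d_i$ on, then for each copy $c$ at $i$
\begin{equation}\label{eq:dyn}
C_c=D_i(t_c-)+x_c~,\quad L_c=\min\{C_c,C_{c^*}\}~,\quad D_i(t)=\max\Big\{d_i,\;t,\;\max_{b\text{ at }i,\;t_b\le t}L_b\Big\}~.
\end{equation}
The proofs use two variants. A copy is \emph{protected} if it is never purged, i.e., $L_c=C_c$; it then need not have a partner. A system is \emph{free} if the term $t$ is dropped from the last maximum.

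\begin{lemma}\label{lm:mono}
Suppose that there are finitely many copies, or that the system is not free and has finitely many stamps below each level.
\begin{itemize}
\item[(a)] None of the quantities in Eq.~(\ref{eq:dyn}) decreases if tasks are added, copies are protected, the $d_i$ are raised, or the term $t$ is restored in a free system.
\item[(b)] Raising all $d_i$ by $u\ge0$ raises these quantities by at most $u$, and by exactly $u$ in a free system.
\item[(c)] Inserting a protected copy $c$ at server $i$ raises them by at most $x_c$, and leaves $D_i(t_c-)$ unchanged.
\end{itemize}
\end{lemma}
\begin{proof}
Write Eq.~(\ref{eq:dyn}) as $C=\mathcal T(C)$. We claim that $C\le\mathcal T(C)$ and $C'\ge\mathcal T(C')$ imply $C\le C'$. Otherwise, amongst the copies with $C_c>C'_c$, take one with the smallest $C'_c$. Every copy $b$ ahead of $c$ satisfies $L'_b\le C'_c-x_c<C'_c$. The copy which attains $L'_b$ therefore obeys $C\le C'$, whence $L_b\le L'_b$. It follows that $C_c\le C'_c$, a contradiction.

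For (a), the solution of the modified system is a supersolution of the original one. For (b), $C+u$ is a supersolution of the modified system, and a solution in the free case. For (c), let $s=D_i(t_c-)$ before the insertion. A supersolution is obtained by applying the increasing map $t\mapsto t+x_c1_{t>s}$ to all old finishing times and giving $c$ the finishing time $s+x_c$.
\end{proof}

\subsection{Stability and Response Times}
Let $V_i(t):=D_i(t)-t$ be the virtual waiting time. Following Loynes~\cite{Loynes62}, start the system empty at time $-T$ and let $T\to\infty$. By Lemma~\ref{lm:mono}, $V_i(t)$ increases to a stationary limit with values in $[0,\infty]$. We denote the limit of $V_1(0)$ by $V$.

The set of servers with an infinite limit does not depend on $t$. It is deterministic by ergodicity, and hence empty or full by symmetry. We call the system \emph{stable} if it is empty. By Lemma~\ref{lm:mono}(a) there is a threshold $\rho_K(\Delta)$ such that the system is stable for $\rho<\rho_K(\Delta)$ and unstable for $\rho>\rho_K(\Delta)$.

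Since arrivals are Poisson, the steady-state response time $r$ is that of an additional task arriving at time $0$, say at servers $1$ and $2$. In terms of the stationary system without this task, Lemma~\ref{lm:mono}(a,c) gives
\begin{equation}\label{eq:r}
\min\{V,\;\Delta+V_2(\Delta)\}\le r\le V+x+y~.
\end{equation}
In particular, $r=\infty$ in an unstable system.

\subsection{Related Work}
Most stability results concern immediate replication ($\Delta=0$). Independent exponential replicas leave the stability region unchanged~\cite{Gardner15}. For identical exponential replicas under FIFO, the threshold is characterized through a saturated system~\cite{Anton19}. For general service times it is explicit when the replica sets form disjoint blocks~\cite{PC16}; the survey~\cite{Anton21} lists the case of random replica sets as open. Shneer and Stolyar~\cite{Shneer20} and Stolyar~\cite{Stolyar22} prove many-server limits for immediate replication. From~\cite{Stolyar22} we borrow the use of bounded frames, and the principle that workloads stay together because shorter queues receive more work.

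Deferred replication has been analyzed without queueing of the replicas in~\cite{PC16,Wang15}. Anselmi and Walton~\cite{Anselmi21} study the stability of networks in which a task is relaunched after a timeout on its service. In these models waiting does not trigger replicas. The closest work is that of Hellemans, Bodas, and Van Houdt~\cite{Hellemans19}. Assuming that the queues are asymptotically independent, they derive fixed-point equations for many policies, including delayed replication, and solve them numerically. Eq.~(\ref{eq:bal}) below is an equation of this kind. To our knowledge, neither its behavior at large offsets nor its relation to the stability of the finite hedged system has been established before.

\section{Elementary Analytical Insights}\label{sec:insights}
\subsection{The Work of a Single Task}
Suppose that the server of one copy becomes ready $s$ time units after the server of the other, where $s\in\R$. The former then spends on the task a mean time
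\begin{equation*}
\Gamma(s):=\E\big[\min\{x,y-s\}^+\big]~,
\end{equation*}
which decreases from $1$ to $0$ in $s$. The mean excess work of the task is $\omega(s):=\Gamma(s)+\Gamma(-s)-1$. For $s\ge0$ we have $\Gamma(s)=\E(y-s)^+-\E(y-x-s)^+$ and $1-\Gamma(-s)=\E(x-y-s)^+$. Both are at most $\E(x-s)^+$, and
\begin{equation}\label{eq:w}
\omega(s)=\E(x-|s|)^+-\E(|x-y|-|s|)^+~,\qquad\int_\R\omega(s)\,ds=m-\E(x-y)^2=w~.
\end{equation}
Hence replication changes the work only when the two servers reach the task at about the same time. If the lag $s$ has a nearly flat density around $0$, the mean change is $w$ times that density.

\subsection{Why Three Halves?}
The following picture is only a heuristic. Suppose that all queues are long. A replica joins behind the copies stamped during the offset, so it is served only if its waiting time is shorter than that of the original by about $\Delta$ or more. The waiting times therefore diffuse freely within a window of width $\Delta$, which they fill with density $1/\Delta$.

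A server at a distance $s$ outside the window exchanges work with a fraction $s/\Delta$ of the others, and is pulled back at that rate. The edges of the window thus have a width of order $\sqrt\Delta$. Two copies run concurrently when their waiting times differ by $\Delta+\mathcal O(1)$. This requires one server from each edge, and has a probability of order $\sqrt\Delta\cdot\Delta^{-2}$.

\section{Theory}\label{sec:theory}
The shape of the edges is described by the positive, nondecreasing solution $\psi$ of
\begin{equation}\label{eq:ode}
\psi\psi''+t\psi'=\psi-1\quad(t>0)~,\qquad\psi(0+)=0~,\quad\psi(\infty)=1~.
\end{equation}
Its existence is shown in the proof of Proposition~\ref{pr:asym}. It is unique: at a positive maximum of the difference $\psi_1-\psi_2$ of two solutions, we would have $\psi_1''-\psi_2''=(1+t\psi_1')(1/\psi_2-1/\psi_1)>0$. We set
\begin{equation}\label{eq:gamma}
\kappa:=\int_0^\infty\psi'(t)^2\,dt~,\qquad\gamma:=\kappa\,w\sqrt{m/2}~.
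\end{equation}
Numerically $\kappa\approx1.01$; the proofs only establish and use $0<\kappa<\infty$.

We introduce a single queue which represents one server (Section~\ref{sec:tag}), analyze it for large offsets (Section~\ref{sec:asym}), and compare it with the finite system (Section~\ref{sec:transfer}). Section~\ref{sec:main} combines these steps.

\subsection{The Tagged Queue}\label{sec:tag}
\begin{definition}
Fix $(\rho,\Delta)$, a number $\eta\in[0,1/2]$, a closed interval $I\subseteq\R$ (the frame), and a probability law $F$ on $I$. The workload $W$ of the tagged queue decreases at unit rate, and is held at $\inf I$ if it gets there. At rate $2\rho$ it jumps to
\begin{equation*}
\max\big\{W,\;\min\{W+x,\;W'+y\pm\Delta,\;\sup I\}\big\}~.
\end{equation*}
The pair $(x,y)$, the fair sign, and $W'$ are drawn independently at each jump. The variable $W'$ equals $\infty$ with probability $\eta$ and otherwise has law $F$. We call $F$ an \emph{$\eta$-equilibrium} if it is invariant for this process, and an \emph{equilibrium} if moreover $\eta=0$.
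\end{definition}

The workload at a fixed time is a continuous, nondecreasing function of its initial value, of the variables $W'$, and of the endpoints of $I$. Hence weak limits of $\eta$-equilibria are $\eta$-equilibria, for the limiting frame and the limiting $\eta$. On a compact frame the queue has a unique invariant law, which is stochastically increasing in $F$. Iterating this map from the point mass at $\inf I$ yields an $\eta$-equilibrium.

From now on $W,W',W''$ are independent with law $F$, and independent of $(x,y)$. We write $F(v)=\P(W\le v)$ and $F[v,v']=\P(v\le W\le v')$. Equating the rates of down- and upcrossings of each level gives, for an equilibrium,
\begin{equation}\label{eq:bal}
F(dv)=\rho\sum_{\pm}\P\big(W\le v<W+x,\;W'+y\pm\Delta>v\big)\,dv+\zeta(dv)~.
\end{equation}
The boundary term $\zeta$ consists of a nonnegative atom at $\inf I$ and a nonpositive density above $\sup I$, where it cancels the first term. Either part is absent if the corresponding endpoint is infinite. For an $\eta$-equilibrium, $W'$ is replaced by $\infty$ with probability $\eta$ in Eq.~(\ref{eq:bal}).

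Define
\begin{equation*}
S:=W'-W-\Delta~,\qquad p_+:=\E[\Gamma(-S)]~,\qquad p_-:=1-\E[\Gamma(S)]~.
\end{equation*}
These are the mean work spent on a replica and the mean work saved on an original, and $p_+-p_-=\E[\omega(S)]$.

\begin{lemma}\label{lm:tight}
For all sufficiently large $\Delta$ and all $H\ge4\Delta$, every $\eta$-equilibrium satisfies $\P(W'-W\ge H)\le(1+4m)H^{-1/3}$. Moreover, $p_\pm\to0$ as $\Delta\to\infty$, uniformly over $\rho$, the frame, and the equilibrium.
\end{lemma}
\begin{proof}
For $H>0$ let $U$ be independent and uniform on $[-H,H]$, and put
\begin{equation*}
\Theta(v):=\P(W''+U>v)-\tfrac12~,\qquad\mu(v):=\E\big[\Gamma(v-W''-\Delta)+\Gamma(v-W''+\Delta)\big]~.
\end{equation*}
Both functions are nonincreasing. Further, $\Theta$ is $1/(2H)$-Lipschitz, $\E[\Theta(W)]=0$, and $\int\Theta\,d\zeta\ge0$, because $\Theta\ge0$ at $\inf I$ and $\Theta\le0$ above $\sup I$. Integrate $\Theta$ against Eq.~(\ref{eq:bal}) and replace $\Theta(v)$ by $\Theta(W)$ on $[W,W+x)$. This gives $(1-\eta)\E[\Theta(W)\mu(W)]\le m/(2H)$, and thus
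\begin{equation}\label{eq:cov}
\E\big[(\Theta(W)-\Theta(W'))(\mu(W)-\mu(W'));\;W<W'\big]\le m/H~.
\end{equation}
The integrand is nonnegative. If $v'-v\ge H$, then $\Theta(v)-\Theta(v')\ge F[v,v']/2$.

Let $\Gamma(-\Delta)-\Gamma(\Delta)\ge1/2$ and $v'-v\ge H\ge4\Delta$. Each point of $[v,v']$ is at least $2\Delta$ away from one endpoint, so that $\mu(v)-\mu(v')\ge F[v,v']/2$ as well. For any $z>0$ we have $\P(W\le W',\,F[W,W']\le z)\le z$. Eq.~(\ref{eq:cov}) therefore yields $\P(W'-W\ge H)\le z+4m/(Hz^2)$, and we take $z=H^{-1/3}$.

For the second claim take $H=\Delta/2$. For $v<v'$,
\begin{equation*}
\mu(v)-\mu(v')\ge\E\big[\Gamma(v-W''+\Delta);\;v+\Delta/2\le W''\le v'\big]-\Gamma(\Delta)~.
\end{equation*}
Inserting this into Eq.~(\ref{eq:cov}) and integrating over $W'$, we get
\begin{equation*}
\E\big[\Gamma(W-W''+\Delta)\,F[W,W'']\,F[W'',\infty);\;W''\ge W+\Delta/2\big]\le4m/\Delta+2\Gamma(\Delta)~.
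\end{equation*}
Hence $p_+\le\Gamma(\Delta/2)+2z+(4m/\Delta+2\Gamma(\Delta))/z^2$ for every $z>0$, and $p_+\to0$. Finally, $p_+\ge\E[y;\,S>y-x]$ by exchangeability, while $p_-\le\E[x;\,S>y-x]$. Since $y>0$, it follows that $\P(S>y-x)\to0$, and then that $p_-\to0$.
\end{proof}

We will use the following consequence, to which we refer as \emph{compactness}. Fix $\rho$ and a large $\Delta$. Any sequence of $\eta_n$-equilibria with frames $[0,c_n]$, where $\eta_n\to\eta$ and $c_n\to\infty$, has a subsequence which converges after centering at the medians. The limit is an $\eta$-equilibrium with an unbounded frame.

\subsection{Equilibria at Large Offsets}\label{sec:asym}
\begin{proposition}\label{pr:asym}
Consider any sequence of equilibria with unbounded frames along which $\Delta\to\infty$ and $\eps\to0$.
\begin{itemize}
\item[(a)] $\sup_vF[v,v+1]=\mathcal O(1/\Delta+|\eps|)$.
\item[(b)] If $\eps\Delta\to0$, then $\zeta(\R)=\eps-(\gamma+o(1))\Delta^{-3/2}$, and there are numbers $a$ such that $(W-a)/\Delta$ converges to the uniform law on $[0,1]$.
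\item[(c)] If in addition $I=[0,\infty)$ and $\liminf\eps\Delta^{3/2}>\gamma$, then $a=o(\Delta)$.
\end{itemize}
\end{proposition}

The proof uses Stone's decomposition~\cite{Stone66}. If a law $\nu$ on $[0,\infty)$ has a density, mean $\bar\nu$, and a finite second moment, then its renewal measure $\sum_{n\ge0}\nu^{*n}$ differs from $1/\bar\nu$ times the Lebesgue measure on $[0,\infty)$ by a finite signed measure.

\begin{proof}
\emph{Step 1: smoothing.} Let $\nu$ have the density $\P(x>t)$, $t\ge0$, so that $\bar\nu=m/2$. Put $h(v):=F(v)-(F*\nu)(v)$. Then $f:=2h/m$ is the density of $\tilde W:=W+\xi$, where $\xi\ge0$ is independent with density $2\nu(t,\infty)/m$. Note that $\E[\xi^2]<\infty$ because $\E[x^4]<\infty$. Eq.~(\ref{eq:bal}) becomes
\begin{equation}\label{eq:dh}
dh=\big(-\eps g_0+\rho g_+-\rho g_-\big)\,dv+\zeta~,
\end{equation}
where
\begin{align*}
g_0(v)&:=\P(W\le v<W+x)~,\\
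g_+(v)&:=\P(W\le v<W+x,\;W'+y>v+\Delta)~,\\
g_-(v)&:=\P(W\le v<W+x,\;W'+y\le v-\Delta)~.
\end{align*}
These functions have the integrals $1$, $p_+$, and $p_-$. Since $h(\pm\infty)=0$,
\begin{equation}\label{eq:zeta}
\zeta(\R)=\eps-\rho\,(p_+-p_-)~.
\end{equation}
As the frame is unbounded, $\zeta$ has one sign, and its total variation is $|\zeta(\R)|$.

Let $q:=|\eps|+p_++p_-$, which tends to $0$ by Lemma~\ref{lm:tight}. By Eq.~(\ref{eq:dh}), both the total variation and the supremum of $f$ are $\mathcal O(q)$. Since $h(v)\ge(F(v)-F(v-1/2))/2$, we also have $F[v,v+1]=\mathcal O(q)$ uniformly in $v$. Moreover $F=\sum_n\nu^{*n}*dh$ as measures, by telescoping on bounded sets. Stone's decomposition thus shows that the laws of $W$ and $\tilde W$ are at total variation distance $\mathcal O(q)$.

\emph{Step 2: concurrent service.} Let $\tilde W':=W'+\xi'$ be an independent copy of $\tilde W$, and let $\tilde S:=\tilde W'-\tilde W-\Delta$. Its density
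\begin{equation*}
\varphi(s)=\int f(v)f(v+\Delta+s)\,dv
\end{equation*}
is $\mathcal O(q)$ and has a Lipschitz constant $\mathcal O(q^2)$. Let $\chi$ be a fixed function with $|\chi(s)|\le\bar\chi(|s|)$, where $\bar\chi$ is bounded, nonincreasing, and $\int_0^\infty s\bar\chi(s)\,ds<\infty$. Its convolutions with the laws of $\pm W$ and $\pm\tilde W$ are uniformly $\mathcal O(q)$. Replacing $W$ and $W'$ by $\tilde W$ and $\tilde W'$, one at a time, we obtain
\begin{equation}\label{eq:chi}
\E[\chi(S)]=\E[\chi(\tilde S)]+\mathcal O(q^2)=\varphi(0)\int\chi+\mathcal O(q^2)~.
\end{equation}
Put $p:=\P(\tilde S>0)$. Each of $p_+$, $p_-$, and $\P(S>0)$ differs from $p$ by a term of the form $\E[\chi(S)]$, so $p=\mathcal O(q)$. Since $p=\int_0^\infty\varphi$, the Lipschitz bound gives $\varphi(0)^2=\mathcal O(q^2p)$. Together with Eq.~(\ref{eq:w}), this yields
\begin{equation}\label{eq:32}
\varphi(0)=\mathcal O(q^{3/2})~,\qquad p_\pm=p+\mathcal O(q^{3/2})~,\qquad p_+-p_-=w\,\varphi(0)+\mathcal O(q^2)~.
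\end{equation}
As $q\to0$, it also follows that $q=\mathcal O(p+|\eps|)$.

\emph{Step 3: an equation for the density.} Let $\Pi(v):=\P(\tilde W\le v<\tilde W',\,\tilde S>0)$. We claim that, uniformly over bounded intervals $J$,
\begin{equation}\label{eq:pi}
\int_J|h-\Pi|=\mathcal O\big(q+|J|\,(|\eps|+q^{3/2})\big)~.
\end{equation}
Put $N:=x+y+\xi+\xi'$. We have $\int_{-\infty}^vg_+=\E[\min\{x,y+S,v-W\}^+]$. The variable under the expectation equals $x1\{\tilde W\le v,\tilde S>0\}$, unless $|S|\le N$, or $S>0$ and $0\le v-W\le N$. Therefore
\begin{equation*}
\Big|\int_{-\infty}^vg_+-\P(\tilde W\le v,\tilde S>0)\Big|\le\E[x;\,|S|\le N]+\E[x;\,S>0,\,0\le v-W\le N]~.
\end{equation*}
The first term is $\mathcal O(q^{3/2})$ by Eqs.~(\ref{eq:chi}) and (\ref{eq:32}). The integral of the second over $v$ is $\E[xN]\P(S>0)=\mathcal O(q)$. After exchanging $W$ and $W'$, the same argument compares $\int_{-\infty}^vg_-$ with $\P(\tilde W'\le v,\tilde S>0)$. The difference of the two probabilities is $\Pi(v)$, and the claim follows from Eqs.~(\ref{eq:dh}), (\ref{eq:zeta}), and (\ref{eq:32}).

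Let $v_0$ be a median of $\tilde W$. Then
\begin{equation*}
\P(\tilde W>v_0,\tilde S>0)\le\tfrac12\P(\tilde W'>v_0+\Delta)\le\Pi(v_0)~,
\end{equation*}
and likewise $\P(\tilde W'\le v_0,\tilde S>0)\le\Pi(v_0)$. Thus $\Pi(v_0)\ge p/3$. Every interval $[\tilde W,\tilde W')$ counted in $\Pi(v_0)$ covers half of $J=[v_0-\Delta/2,v_0+\Delta/2]$, so $\int_J\Pi\ge p\Delta/6$. Since $\int h=m/2$, Eq.~(\ref{eq:pi}) gives $p=\mathcal O(1/\Delta+|\eps|+q^{3/2})$. Hence $q=\mathcal O(1/\Delta+|\eps|)$, which proves (a).

\emph{Step 4: the edges.} Assume now $\eps\Delta\to0$. Choose $a$ with $\P(\tilde W\le a)=\P(\tilde W>a+\Delta)$. The square of this probability is at most $p$, so the mass of $f$ on $[a,a+\Delta]$ tends to $1$. As $f=\mathcal O(q)$, both $q$ and $p$ are of exact order $1/\Delta$.

Put $b:=m/(2\sqrt p)$, and for $v=a+bt$ define
\begin{align*}
B(t)&:=\P(\tilde W\le v)/\sqrt p~,&\beta(t)&:=\P(\tilde W\le v,\,\tilde S>0)/p~,\\
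A(t)&:=\P(\tilde W'>v+\Delta)/\sqrt p~,&\alpha(t)&:=\P(\tilde W'>v+\Delta,\,\tilde S>0)/p~.
\end{align*}
Then $A(0)=B(0)\le1$ and $0\le\alpha,\beta\le1$. The derivatives $B'=h(v)/p$ and $A'=-h(v+\Delta)/p$ are uniformly bounded. By independence and inclusion-exclusion,
\begin{equation*}
\beta'=AB'~,\qquad\alpha'=BA'~,\qquad\alpha+\beta=1+AB~.
\end{equation*}
For bounded $t$ we have $\P(\tilde W\le v-\Delta)\le p/\P(\tilde W>v)=\mathcal O(p)$, and hence
\begin{equation*}
0\le p\beta(t)-\Pi(v)\le\P(\tilde W'\le v)\,\P(\tilde W\le v-\Delta)=\mathcal O(p^{3/2})~.
\end{equation*}
Symmetrically, $p\alpha(t)-\Pi(v+\Delta)=\mathcal O(p^{3/2})$. By Eq.~(\ref{eq:pi}), $B'-\beta$ and $A'+\alpha$ tend to $0$ locally in $L^1$. By the Arzel\`a--Ascoli theorem, every subsequence has a further one along which the four functions converge locally uniformly. The limits, which we mark with a bar, are nonnegative and satisfy
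\begin{equation*}
\bar B'=\bar\beta~,\quad\bar A'=-\bar\alpha~,\quad\bar\beta'=\bar A\bar\beta~,\quad\bar\alpha'=-\bar B\bar\alpha~,\quad\bar\alpha+\bar\beta=1+\bar A\bar B~.
\end{equation*}

Since $\bar A\ge0$ and $\bar\alpha$ is nonincreasing, $\bar\alpha(\infty)=0$. The last identity and $\bar\beta\le1$ then force $\bar\beta(\infty)=1$ and $\bar A\bar B\to0$, so that $\bar B(\infty)=\infty$ and $\bar A(\infty)=0$. In the same way, $\bar\beta(-\infty)=\bar B(-\infty)=0$ and $\bar\alpha(-\infty)=1$. Being a nonzero solution of a linear equation, $\bar\beta$ is positive. We may therefore define $\psi$ on $(0,\infty)$ by $\bar\beta=\psi(\bar B)$. Then $\psi'(\bar B)=\bar A$ and
\begin{equation*}
\psi\psi''=-\bar\alpha=\psi-1-\bar B\psi'~.
\end{equation*}
Thus $\psi$ is the solution of Eq.~(\ref{eq:ode}). This proves its existence, since compactness provides equilibria with $\rho=1$ for all large $\Delta$. By Fubini's theorem,
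\begin{equation*}
\int\bar\alpha\bar\beta=\int\bar A\bar\beta'=\int\bar A^2\,d\bar B=\kappa~,
\end{equation*}
and $0<\kappa\le\bar A(0)+\bar B(0)$.

For any $Z>0$ and $a+bZ\le v\le a+\Delta-bZ$, we have $p\,(\beta(Z)+\alpha(-Z)-1)\le\Pi(v)\le p$. Since $b=o(\Delta)$ and $Z$ is arbitrary, Eq.~(\ref{eq:pi}) gives $\int_a^{a+\Delta}|mf/2-p|\to0$. This proves the uniform limit in (b), and also that $p\Delta\to m/2$.

Finally, $\varphi(0)=(p/b)\int B'|A'|$. The range $|t|>Z$ contributes $\mathcal O(A(Z)+B(-Z))$ to the integral, which therefore tends to $\kappa$. Hence
\begin{equation*}
\varphi(0)\sim\frac{2\kappa}{m}\,p^{3/2}\sim\kappa\sqrt{m/2}\;\Delta^{-3/2}~.
\end{equation*}
These limits do not depend on the subsequence. With Eqs.~(\ref{eq:zeta}) and (\ref{eq:32}), this completes (b).

\emph{Step 5: the position of the window.} In case (c), $\zeta$ is an atom at $0$. By (b), its mass $\zeta_0$ is at least a positive constant times $\Delta^{-3/2}$, and $|\eps|=\mathcal O(\zeta_0)$. Since $g_-(v)\le g_0(v)F(v-\Delta)$, Eq.~(\ref{eq:dh}) gives for $v\ge0$
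\begin{equation*}
h(v)\ge\zeta_0-|\eps|F(v)-\rho F(v)F(v-\Delta)~.
\end{equation*}
For $v\le a-bZ$, Steps 1 and 4 give $F(v)\le\sqrt p\,B(-Z)+\mathcal O(q)$ and $F(v-\Delta)=\mathcal O(q)$. Thus, for large $Z$, eventually $h\ge\zeta_0/2$ on $[0,a-bZ]$. Integration yields $(a-bZ)\,\zeta_0\le m\sqrt p\,B(-Z)$, so that $\limsup a/\Delta=\mathcal O(\bar B(-Z))$. Now let $Z\to\infty$. The bound $a\ge-o(\Delta)$ follows from (b) and $W\ge0$.
\end{proof}

\subsection{From the Tagged Queue to the Finite System}\label{sec:transfer}
The next result holds for every offset.

\begin{proposition}\label{pr:transfer}
Fix $\rho$, $\Delta$, and $\sigma,\eta\in(0,1/4]$.
\begin{itemize}
\item[(a)] Suppose that the law of $W$ is a $2\eta$-equilibrium with frame $[0,\infty)$ for the parameters $(\rho/(1-\sigma),(1-\sigma)\Delta)$. Then the system is stable for all large $K$, and whenever $0\le v<(1-\sigma)(M-\Delta)$,
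\begin{equation*}
\limsup_{K\to\infty}\P(V>\sigma M+v)\le\eta+\P(W>v)~.
\end{equation*}
\item[(b)] Suppose that there is an equilibrium with frame $(-\infty,0]$ for the parameters $((1-\eta)^2\rho/(1+\sigma),(1+\sigma)\Delta)$. Then the system is unstable for all large $K$.
\item[(c)] There is a variable $W$ such that $\liminf_K\P(V>v)\ge\P(W>v)$ for all $v$. Either $W=\infty$ almost surely, or its law is an equilibrium with frame $[0,\infty)$ for $(\rho,\Delta)$.
\end{itemize}
\end{proposition}

The proof combines a local tree approximation~\cite{Aldous04} with a Lyapunov function known as the conditional value-at-risk~\cite{Rockafellar00}.

\begin{proof}
\emph{Local structure.} Regard the tasks which arrive in an interval of length $T$ as the edges of a random multigraph on the servers. Fix a root server and a depth $R$. As $K\to\infty$, the $R$-neighborhood of the root, with its stamps and sizes, converges in total variation to a Poisson Galton--Watson tree with mean offspring at most $2\rho T$. If a given set of $\lfloor\eta K\rfloor$ other servers is declared \emph{bad}, then in the limit each non-root vertex is bad independently with probability $\eta$.

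At an unprotected copy $c$, Eq.~(\ref{eq:dyn}) reads
\begin{equation}\label{eq:rec}
D(t_c)=\max\big\{D(t_c-),\;\min\{D(t_c-)+x_c,\;D'(t_{c^*}-)+x_{c^*}\}\big\}~,
\end{equation}
where $D'$ belongs to the server of $c^*$. The value $D'(t_{c^*}-)$ involves only the copies ahead of $c^*$. On a tree, the recursion therefore runs from the leaves to the root. If the values at depth $R$ are constants, different children contribute independent values.

By Eq.~(\ref{eq:rec}), $D(t)\wedge\tau$ is a nondecreasing function of the values $D'(t_{c^*}-)\wedge(\tau-x_{c^*})$. Suppose that $\tau\le2T$ and that all values are nonnegative. A change of the values at depth $R$ can then affect $D(t)\wedge\tau$ at the root only if the sizes $x_{c^*}$ sum to less than $2T$ along some path of $R$ edges. This has probability at most
\begin{equation*}
e^{2\theta T}\big(2\rho T\,\E[e^{-\theta x}]\big)^R~,
\end{equation*}
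which tends to $0$ as $R\to\infty$ if $\theta$ is large, because $x>0$. To bound $D(t)\wedge\tau$ at the root as $K\to\infty$, we may thus work on the tree and choose the values at depth $R$ freely in $[0,\infty]$. In (a) and (b), $o(\cdot)$ refers to the limit $K\to\infty$ followed by $T\to\infty$.

\emph{(a) Independent blocks.} Start the system empty at time $0$, and protect all copies whose stamps are within $\Delta$ of a multiple of $T$. Consider one block, with time shifted so that it is $(0,T]$. Its last originals are protected, so later blocks do not affect it. Tasks of earlier blocks affect it only through $D_i(0)$ and through protected replicas stamped in $(0,\Delta]$. Since all copies in $(0,\Delta]$ are served in full, we get an upper bound by removing these replicas and making server $i$ available at the time
\begin{equation*}
Z_i:=D_i(0)+\Delta+\text{(total size of these replicas at $i$)}~.
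\end{equation*}
Doing so in every block gives, by Lemma~\ref{lm:mono}, a system which dominates the original one. Its vectors $Z$ form a Markov chain: the next vector $Z'$ is a function of $Z$ and of the tasks arriving in the block.

\emph{(a) One block.} Suppose that $Z_j=\infty$ at $\lfloor\eta K\rfloor$ bad servers and $Z_j=\sigma T/2$ at all others, including the root $i$. Put
\begin{equation*}
\ell(t):=\sigma T+(1-\sigma)t~,\qquad\tau:=\ell(T-\Delta)~,
\end{equation*}
and note that $\ell(t)\ge t$ on $[0,T]$. Call a vertex \emph{good} if it is not bad and its originals stamped in $(0,\Delta]$ have total size at most $\sigma T/2$, not counting the task shared with its parent. For large $T$, a non-root vertex is good with probability at least $1-2\eta$. We claim that, given that a vertex is good,
\begin{equation}\label{eq:up}
D(t)\wedge\tau\le_{\text{st}}\ell(t)+W~,\qquad0<t\le T~,
\end{equation}
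where $D$ is computed in the subtree of the vertex and the values at depth $R$ are $0$.

We argue by induction from the leaves. For $t\le\Delta$ we have $D(t)\le\sigma T\le\ell(t)$, and for $t\ge T-\Delta$ we have $\tau\le\ell(t)$. In between, unprotected originals and replicas arrive at rate $\rho$ each, independently of the vertex being good. By the induction hypothesis, we can couple so that $D'(t_{c^*}-)\wedge\tau\le\ell(t_c\pm\Delta)+W'$. Here the $W'$ are independent, infinite with probability $2\eta$, and otherwise distributed as $W$.

Insert these bounds into Eq.~(\ref{eq:rec}), replace the constraint $D(t)\ge t$ by $D(t)\ge\ell(t)$, and start from $\ell(\Delta)+W$. None of these changes decreases $D(t)\wedge\tau$. The resulting process $D(t)-\ell(t)$ is a tagged queue with offset $(1-\sigma)\Delta$ which drains at rate $1-\sigma$. After rescaling time, it is stationary by assumption. This proves Eq.~(\ref{eq:up}).

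The root is good with probability $1-o(1)$. If $0\le v<(1-\sigma)(M-\Delta)$ and $M<T$, then $\ell(T-M)+v<\tau$, and hence
\begin{equation}\label{eq:block}
\P\big(V_i(T-M)>\sigma M+v\big)\le\P(W>v)+o(1)~,
\end{equation}
uniformly in $M$ and $v$. Now $Z_i'$ exceeds $V_i(T-M)$ by at most $\Delta$ plus the sizes of the copies stamped in $(T-M,T+\Delta]$. Taking $M=\sqrt T$ and $v=M/2$ shows that $Z_i'/T\to0$ in probability. Also, $Z_i'$ is at most $\sigma T+\Delta$ plus the sizes of all copies at $i$ of the tasks of the block. So $Z_i'/T$ is bounded in $L^2$, and $\E[Z_i']=o(T)$.

\emph{(a) Many blocks.} For a general vector $Z\ge0$ let
\begin{equation*}
\Phi(Z):=\min_{s\in\R}\Big\{s+\frac1{\eta K}\sum_i(Z_i-s)^+\Big\}\ge0~.
\end{equation*}
The minimum is attained at a value $Q\ge0$ which at most $\eta K$ coordinates exceed. Let $s:=\max\{Q,\sigma T/2\}$. For each $i$, the vector $Z$ lies below an initial vector of the previous step with root $i$, raised by $s-\sigma T/2+(Z_i-s)^+$. By Lemma~\ref{lm:mono}(a,b),
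\begin{equation*}
Z_i'\le s-\sigma T/2+(Z_i-s)^++e_i~,\qquad e_i\ge0~,\quad\E[e_i\mid Z]=o(T)~,
\end{equation*}
uniformly in $Z$. Using the trial value $s-\sigma T/2$ in $\Phi(Z')$, we obtain
\begin{equation*}
\E[\Phi(Z')\mid Z]\le\Phi(Z)-\frac{\sigma T}2\,1\{Q>\sigma T/2\}+o(T)~.
\end{equation*}
Summing over the blocks shows that the long-run average of $\P(Q>\sigma T/2)$ is $o(1)$. In a block with $Q\le\sigma T/2$, Eq.~(\ref{eq:block}) applies to at least $(1-\eta)K$ servers. In the original system, the law of each $V_i(t)$ increases to that of $V$ as $t\to\infty$. Averaging over servers and blocks gives the bound in (a). For large $v$ and $M$ this bound is below $1$. Hence $\P(V=\infty)<1$ for large $K$, which means stability.

\emph{(b)} Start again at time $0$. Delete the tasks whose two stamps lie in different blocks, and make each block free. By Lemma~\ref{lm:mono} this gives a lower bound, and the vectors $Z=(D_i(kT)-kT)_i$, $k\ge0$, form a Markov chain.

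Consider first a block in which all tasks touching $\lfloor\eta K\rfloor$ bad servers are deleted, and all other servers are available at time $0$. Let $W\le0$ have the assumed equilibrium law, and let $W'$ equal $-\infty$ with probability $\eta$ and $W$ otherwise. Put
\begin{equation*}
\ell(t):=(1+\sigma)(t-\Delta)~,\qquad\tau:=\ell(T-\Delta)-\sqrt T~,
\end{equation*}
with $T$ so large that $\P(W<-\sqrt T)\le\eta$. Choose the values $\infty$ at depth $R$. We show by induction from the leaves that
\begin{equation*}
D(t)\ge_{\text{st}}(\ell(t)+W)\wedge\tau\quad(t\le T-\Delta)~,\qquad D(t)\ge_{\text{st}}(\ell(t)+W')\wedge\tau\quad(t\le T)~.
\end{equation*}

The first relation implies the second, since for $t>T-\Delta$ we have $D(t)\ge D(T-\Delta)\ge\tau$ with probability at least $1-\eta$. The first relation is clear for $t\le\Delta$. For $\Delta<t\le T-\Delta$, insert the second relation for the children into Eq.~(\ref{eq:rec}), cap $D(t)$ at $\ell(t)$, and start from $W$. None of these changes increases $D(t)\wedge\tau$. Copies with $W'=-\infty$ have no effect, and the others arrive at total rate $2(1-\eta)^2\rho$. The resulting process $D(t)-\ell(t)$ drains at rate $1+\sigma$ and has the offset $(1+\sigma)\Delta$. It is stationary by assumption, which closes the induction.

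Thus $D_i(T)\ge\tau$ at the root with probability $1-o(1)$, and $D_i(T)\ge0$ always. Hence $\E(\sigma T-Z_i')^+=o(T)$. For general $Z$, let $s$ attain
\begin{equation*}
\Psi(Z):=\max_{s\in\R}\Big\{s-\frac1{\eta K}\sum_i(s-Z_i)^+\Big\}\le\frac1K\sum_iZ_i~.
\end{equation*}
At most $\eta K$ coordinates are below $s$. Lemma~\ref{lm:mono}(a,b) gives $Z_i'\ge s+\sigma T-(s-Z_i)^+-e_i$, with $e_i\ge0$ and $\E[e_i\mid Z]=o(T)$. Therefore $\E[\Psi(Z')\mid Z]\ge\Psi(Z)+\sigma T/2$ for a large $T$ and all large $K$.

In the original system it follows that $\E[V_1(nT)]\ge n\sigma T/2$, whereas $\E[V_1(t)^2]=\mathcal O(t^2)$. By the Paley--Zygmund inequality, $\P(V_1(nT)\ge n\sigma T/4)$ is bounded away from $0$ as $n\to\infty$. Hence $\P(V=\infty)>0$.

\emph{(c)} Keep only the tasks which arrive in $[-T,T]$ and belong to the $R$-neighborhood of server $1$. This does not increase $V_1(0)$. Let $K\to\infty$ and then $T\to\infty$. By Eq.~(\ref{eq:rec}), the limit is a variable $W_R$, where $W_0=0$ and $W_{R+1}$ is the Loynes workload of the tagged queue on $[0,\infty)$ in which $W'$ is distributed as $W_R$. The $W_R$ increase in law to some $W$. By monotone convergence, $W$ is distributed as the Loynes workload driven by its own law. By ergodicity it is finite with probability $0$ or $1$.
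\end{proof}

\subsection{Stability Threshold and Response Times}\label{sec:main}
We can now prove the main results. Recall the assumptions of Section~\ref{sec:model} and the constant $\gamma$ from Eq.~(\ref{eq:gamma}).

\begin{theorem}\label{tm:delay}
Let $\Delta\to\infty$, and let $\rho=1-\eps$ vary with $\Delta$ such that $\eps\Delta\to0$ and $\liminf\eps\Delta^{3/2}>\gamma$. Then, for each large $\Delta$, the system is stable for all large $K$. Moreover, for every $z\in(0,1)$,
\begin{equation*}
\lim_{\Delta\to\infty}\limsup_{K\to\infty}\big|\P(r\le z\Delta)-z\big|=0~.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\sigma:=\Delta^{-3}$. The parameters $(\rho/(1-\sigma),(1-\sigma)\Delta)$ satisfy the same two conditions. Fix a large $\Delta$. By Proposition~\ref{pr:asym}(b), every equilibrium with an unbounded frame for these parameters has $\zeta(\R)>0$. Its frame therefore has a finite lower end.

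Consequently, the medians of the $2\eta$-equilibria on $[0,c]$ are uniformly bounded for small $\eta$ and large $c$. Otherwise compactness would give an equilibrium whose frame is unbounded below. Letting $c\to\infty$, we get a $2\eta$-equilibrium on $[0,\infty)$ for each small $\eta$. Stability follows from Proposition~\ref{pr:transfer}(a).

As $\eta\to0$, a subsequence of these laws converges to an equilibrium on $[0,\infty)$. Let $W$ have this law. Proposition~\ref{pr:transfer}(a) with $M=4\Delta$ gives
\begin{equation*}
\limsup_K\P(V>4\sigma\Delta+v)\le\P(W\ge v)~,\qquad0\le v\le\Delta~.
\end{equation*}
Proposition~\ref{pr:transfer}(c) bounds $V$ from below by an equilibrium for $(\rho,\Delta)$; the infinite alternative is excluded by the upper bound. By Proposition~\ref{pr:asym}(b,c), both equilibria, divided by $\Delta$, converge to the uniform law on $[0,1]$. The claim follows from Eq.~(\ref{eq:r}), which gives $\min\{V,\Delta\}\le r\le V+x+y$.
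\end{proof}

\begin{theorem}\label{tm:cap}
The stability threshold satisfies
\begin{equation*}
\lim_{\Delta\to\infty}\limsup_{K\to\infty}\Big|\Delta^{3/2}\big(1-\rho_K(\Delta)\big)-\gamma\Big|=0~.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $\theta>0$. If $\eps=(\gamma+\theta)\Delta^{-3/2}$, then by Theorem~\ref{tm:delay} the system is stable for each large $\Delta$ and all large $K$.

Now let $\eps=(\gamma-\theta)\Delta^{-3/2}$ and $\sigma=\eta=\Delta^{-3}$. By compactness, the parameters in Proposition~\ref{pr:transfer}(b) admit an equilibrium with an unbounded frame. For large $\Delta$ it has $\zeta(\R)<0$, by Proposition~\ref{pr:asym}(b). Its frame thus has a finite upper end, which we translate to $0$. By Proposition~\ref{pr:transfer}(b), the system is unstable for all large $K$.
\end{proof}

\section{Applications}\label{sec:app}
We first examine how correlation affects the cost of hedging, and then optimize the offset in heavy traffic.

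\subsection{Capacity vs. Correlation}
Consider the correlation model used in~\cite{PC16},
\begin{equation*}
x=\delta y_0+(1-\delta)y_1~,\qquad y=\delta y_0+(1-\delta)y_2~,
\end{equation*}
where $\delta\in[0,1]$ and the $y_j$ are positive and i.i.d., with mean $1$, variance $c^2$, and a finite fourth moment. Here
\begin{equation*}
w=1-(1-2\delta)c^2~.
\end{equation*}
By Theorem~\ref{tm:cap}, a large offset enlarges the stability region of a large system if $(1-2\delta)c^2>1$, and shrinks it if $(1-2\delta)c^2<1$. In particular, it shrinks it whenever $\delta\ge1/2$, however variable the service times are.

For exponential $y_j$ we get $\gamma=2\kappa\delta\sqrt{1-\delta+\delta^2}$. In the model of~\cite{PC16}, where the offset runs from the start of service, the additional resource usage decays exponentially in $\Delta$. When the offset runs from the arrival, the capacity loss is of exact order $\Delta^{-3/2}$ for every $\delta>0$.

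Deferred and immediate replication can also act in opposite directions. Take independent replicas with $x\ge1/2$ and variance above $1$. Then $k\,\E[\min\{x_1,\dots,x_k\}]>1$ for all $k\ge2$, so immediate replication to blocks of $k$ servers, as in~\cite{PC16}, always loses capacity. Yet $w<0$, so hedging with a large offset stabilizes a large system which is slightly overloaded.

\subsection{The Optimal Replication Offset}
When $w>0$, a short offset overloads the system, whereas a long one lets the queues drift apart. The next theorem shows that the best choice lies just on the stable side of the threshold.

\begin{theorem}\label{tm:opt}
Let $w>0$, let $\rho=1-\eps$ with $\eps\downarrow0$, and put $\Delta_\eps:=(\gamma/\eps)^{2/3}$. Let $z\in(0,1)$.
\begin{itemize}
\item[(a)] For any $\theta>0$, the offset $\Delta=(1+\theta)\Delta_\eps$ gives
\begin{equation*}
\lim_{\eps\downarrow0}\limsup_{K\to\infty}\big|\P(r\le z\Delta)-z\big|=0~.
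\end{equation*}
\item[(b)] There is a constant $\Delta_0$, depending only on the law of $(x,y)$, such that any choice of offsets $\Delta(\eps)\ge\Delta_0$ gives
\begin{equation*}
\limsup_{\eps\downarrow0}\limsup_{K\to\infty}\P(r\le z\Delta_\eps)\le z~.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is a case of Theorem~\ref{tm:delay}. For (b), use Theorem~\ref{tm:cap} to choose $\Delta_0$ such that $\limsup_K\rho_K(\Delta)\le1-\frac\gamma2\Delta^{-3/2}$ for all $\Delta\ge\Delta_0$. Pass to a subsequence along which $\Delta/\Delta_\eps\to u\in[0,\infty]$, and $\Delta$ is either bounded or tends to infinity.

If $u<1$, the system is eventually unstable for all large $K$, by the choice of $\Delta_0$ or by Theorem~\ref{tm:cap}. Then $r=\infty$.

If $u\ge1$, then eventually $z\Delta_\eps<\Delta$. Eq.~(\ref{eq:r}) gives $\limsup_K\P(r\le z\Delta_\eps)\le\P(W\le z\Delta_\eps)$, with $W$ from Proposition~\ref{pr:transfer}(c). We may assume that $W$ is finite. For $u<\infty$, this probability is at most $z/u+o(1)$, by Proposition~\ref{pr:asym}(b) and $W\ge0$. For $u=\infty$, it is $\mathcal O(\Delta_\eps/\Delta+\eps\Delta_\eps)=o(1)$, by Proposition~\ref{pr:asym}(a).
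\end{proof}

Amongst offsets above $\Delta_0$, the best $z$-quantile of the response time is thus asymptotically $z(\gamma/\eps)^{2/3}$, and the same offset is optimal for all quantiles. Without replication each server is an $M/G/1$ queue, whose $z$-quantile is asymptotically $\frac m{2\eps}\ln\frac1{1-z}$. Hedging therefore gains a factor of order $\eps^{-1/3}$. This includes identical replicas, for which $\gamma=\kappa m^{3/2}/\sqrt2$ and the gain comes from load balancing alone.

\section{Conclusions}\label{sec:con}
We have determined the stability threshold of hedged requests for large offsets, in a many-server FIFO system with Poisson arrivals, random dispatching, and purging. Although a congested system replicates every task, its capacity differs from that of the non-replicated system by only $(|\gamma|+o(1))\Delta^{-3/2}$, and $\gamma$ depends on the service times through $\E[x^2]$ and $\E[xy]$ alone. For $\gamma>0$ this fixes the best large offset in heavy traffic, and yields response times of order $(1-\rho)^{-2/3}$.

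Our results take the limit $K\to\infty$ first, and do not say how large $K$ must be for a given offset. They also leave open the order of the correction when $\gamma=0$, the threshold for small offsets, and the effect of a delay or cost in purging.

\end{document}
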